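\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\I}{\mathcal I}
\newcommand{\J}{\mathcal J}
\newcommand{\K}{\mathcal K}
\newcommand{\B}{\mathcal B}
\newcommand{\1}{\mathbf 1}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\per}{per}
\DeclareMathOperator{\Det}{Det}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Poisson factors of $\alpha$-permanental processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
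\noindent We ask when an $\alpha$-permanental process is the independent superposition of a non-zero Poisson process and another point process. For $\alpha=1$, this holds for every non-zero kernel defining a bounded, positive, locally trace class operator. The Poisson process can be taken homogeneous if the kernel is stationary and its spectral density is bounded below by a stretched exponential. For $\alpha=2$ and a real stationary kernel with bounded spectral density, it holds if and only if the process is infinitely divisible.
\end{abstract}

\noindent{\bf Keywords:} permanental process, boson process, Poisson factor, infinite divisibility, permanent, local lemma.

\smallskip
\noindent{\bf AMS subject classifications:} 60G55, 60E07, 15A15.

\section{Introduction}

Permanental (or boson) processes go back to Macchi~\cite{Mac}. Shirai and Takahashi~\cite{ST} constructed $\alpha$-permanental processes with a positive semidefinite kernel for $\alpha=1/m$, and for $\alpha=2/m$ if the kernel is real, $m$ being a positive integer. Br\"and\'en~\cite{Br} proved that no other positive $\alpha$ works for all such kernels.

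Infinite divisibility has been studied in~\cite{GM,ST,EK,EM}. Maunoury~\cite{Mau} characterized it for all $\alpha$. It never holds for $\alpha<0$. For $\alpha>0$, it holds exactly when certain sums over cycles are non-negative. The process seen in a compact set is then a Poisson collection of cycles, and the cycles of length one form a Poisson process independent of the other points.

We ask whether this last property survives without infinite divisibility: can an independent Poisson process be split off from an $\alpha$-permanental process? We call such a summand a \emph{Poisson factor}.

For $\alpha<0$ the answer is no. Indeed, if $N$ is the number of points in a compact set, $\E(1+t)^N$ is a power of a Fredholm determinant, so it is $e^{o(t)}$ as $t\to\infty$, whereas a Poisson factor would force exponential growth. Qiu~\cite{Qiu} used a related property of Fredholm determinants to show that the superposition of a Poisson process and a determinantal process determines both laws.

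For $\alpha=1$, Marcus' inequality for permanents~\cite{Mar} bounds the Papangelou intensity from below. By~\cite{GK}, the process therefore dominates a Poisson process stochastically. This does not make the remaining points independent of the Poisson ones. For independence, permanents of positive semidefinite matrices of all orders must remain non-negative when their diagonal is lowered by a fixed amount. Consider for example the matrices
\[
\big(\cos(x_i-x_j)-c\,\delta_{ij}\big)_{1\le i,j\le n},\qquad c>0,
\]
none of which is positive semidefinite when $n\ge3$. Our results show that, for small $c$, all their permanents are non-negative. They also show that, for every $c>0$, some of their $2$-determinants are negative.

We are going to prove that boson processes with a bounded positive operator always have a non-zero Poisson factor (Theorem~\ref{th:general}), and a homogeneous one for a large class of stationary kernels (Theorem~\ref{th:homog}). The relative size of the factor cannot be bounded below over all kernels (Theorem~\ref{th:nouniform}). In the stationary case with $\alpha=2$, the existence of a non-zero Poisson factor characterizes infinite divisibility (Theorem~\ref{th:two}). This may be compared with Eisenbaum's characterization of infinitely divisible squared Gaussian vectors by positive correlation~\cite{Ei}.

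Section~\ref{sec:prelim} fixes the notation and Section~\ref{sec:main} states the results. Section~\ref{sec:tools} contains a criterion for Poisson factors and a sub-mean inequality. Sections~\ref{sec:one} and~\ref{sec:homog} give the proofs for $\alpha=1$, and Section~\ref{sec:two} those for $\alpha=2$.

\section{Preliminaries}\label{sec:prelim}

Let $\lambda$ be a Radon measure on a locally compact Polish space $E$. \emph{Throughout, $\K$ is a non-zero, bounded, positive self-adjoint, locally trace class operator on $L^2(E,\lambda)$}, with kernel $K$. For $\Lambda\subset E$, $p_\Lambda$ is the multiplication by $\1_\Lambda$ and $\K_\Lambda=p_\Lambda\K p_\Lambda$.

We write $h\otimes h$ for the operator with kernel $h(x)\overline{h(y)}$. A positive trace class operator $\sum_k h_k\otimes h_k$ is given the kernel $T(x,y)=\sum_k h_k(x)\overline{h_k(y)}$. Two such representations give the same matrix $(T(x_i,x_j))$, diagonal included, for $\lambda^{\otimes n}$-a.e.\ $(x_1,\dots,x_n)$.

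For an $n\times n$ matrix $A$, set $\det_\alpha A=\sum_\sigma\alpha^{n-\nu(\sigma)}\prod_i a_{i\sigma(i)}$, where $\nu(\sigma)$ counts the cycles of the permutation $\sigma$. Thus $\det_1=\per$. A \emph{correlation matrix} is a complex positive semidefinite matrix with unit diagonal.

For $\alpha>0$, the $\alpha$-permanental process $\xi$ with kernel $K$ is defined by
\begin{equation}\label{eq:pgf}
\E\prod_{x\in\xi}z(x)=\Det\big(\I+\alpha(1-z)\K_\Lambda\big)^{-1/\alpha}
\end{equation}
for Borel $z:E\to[0,1]$ equal to $1$ outside a compact set $\Lambda$. Points are counted with multiplicity. Set
\[
\J_\alpha=\K(\I+\alpha\K)^{-1},\qquad \J_\alpha^\Lambda=\K_\Lambda(\I+\alpha\K_\Lambda)^{-1},
\]
with kernels $J_\alpha$ and $J_\alpha^\Lambda$. The Janossy densities of $\xi$ in $\Lambda$ are (see~\cite{ST,Mau})
\begin{equation}\label{eq:janossy}
j_n^\Lambda(x_1,\dots,x_n)=\Det(\I+\alpha\K_\Lambda)^{-1/\alpha}\det\nolimits_\alpha\big(J_\alpha^\Lambda(x_i,x_j)\big)_{1\le i,j\le n}.
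\end{equation}
We have $\I-\alpha\J_\alpha=(\I+\alpha\K)^{-1}$ and $\|\alpha\J_\alpha\|<1$. The Schur complement formula therefore gives
\begin{equation}\label{eq:schur}
\J_\alpha^\Lambda=p_\Lambda\J_\alpha p_\Lambda+\alpha\,p_\Lambda\J_\alpha p_{\Lambda^c}\big(\I-\alpha\,p_{\Lambda^c}\J_\alpha p_{\Lambda^c}\big)^{-1}p_{\Lambda^c}\J_\alpha p_\Lambda .
\end{equation}
In particular $\J_\alpha^\Lambda\ge p_\Lambda\J_\alpha p_\Lambda$.

By~\cite[Theorem 9]{Mau}, whose condition $\Det(\I+\alpha\K_\Lambda)\ge1$ is automatic here, $\xi$ is infinitely divisible iff
\begin{equation}\label{eq:ID}
\sum_{\sigma:\,\nu(\sigma)=1}\ \prod_{i=1}^nJ_\alpha^\Lambda(x_i,x_{\sigma(i)})\ge0
\end{equation}
for all $n\ge1$, all compact $\Lambda$ and a.e.\ $(x_1,\dots,x_n)\in\Lambda^n$.

Gaussian vectors are centered, and complex ones are circularly symmetric. A standard complex Gaussian variable has density $\pi^{-1}e^{-|x|^2}$. Let $(G_1,\dots,G_n)$ be Gaussian with covariance $A$, complex if $\alpha=1$ and real if $\alpha=2$. Wick's formula says that $\E\prod_i|G_i|^2=\det_\alpha A$. Since fixed points have weight one in $\det_\alpha$, we obtain for real $c_1,\dots,c_n$
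\begin{equation}\label{eq:wick}
\det\nolimits_\alpha(a_{ij}-c_i\delta_{ij})=\sum_{S\subset\{1,\dots,n\}}\det\nolimits_\alpha(a_{ij})_{i,j\in S}\prod_{i\notin S}(-c_i)=\E\prod_{i=1}^n\big(|G_i|^2-c_i\big).
\end{equation}

For $\kappa\ge0$ locally integrable, $\Pi_\kappa$ is the Poisson process with intensity measure $\kappa\lambda$. It is a \emph{factor} of $\xi$ if $\xi$ has the law of $\Pi_\kappa+\eta$ for some point process $\eta$ independent of $\Pi_\kappa$. Every Poisson factor is of this form, because its intensity measure is dominated by $K(x,x)\lambda(dx)$.

Finally, we call $K$ \emph{stationary} if $E=\R^d$, $\lambda$ is the Lebesgue measure and
\[
K(x,y)=(2\pi)^{-d}\int e^{i\omega\cdot(x-y)}\widehat K(\omega)\,d\omega
\]
with a non-negative, bounded and integrable spectral density $\widehat K$. Then $J_\alpha$ is stationary, with spectral density $\widehat K/(1+\alpha\widehat K)$.

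\section{Main results}\label{sec:main}

\begin{theorem}\label{th:general}
Let $\B$ be a positive operator on $L^2(E,\lambda)$ with $\tr\B\le1$. The $1$-permanental process with kernel $K$ has the factor $\Pi_\kappa$, where
\[
\kappa(x)=10^{-4}\,\big(\J_1^{1/2}\B\J_1^{1/2}\big)(x,x).
\]
In particular, it has a Poisson factor whose intensity is positive a.e.\ on the set $\{x:K(x,x)>0\}$. If $\K$ has finite rank $r$, one can take $\kappa(x)=10^{-4}J_1(x,x)/r$.
\end{theorem}

These factors have finitely many points. The next theorem gives a factor with positive density.

\begin{theorem}\label{th:homog}
Let $K$ be stationary, with $\widehat K(\omega)\ge a\,e^{-|\omega|^\gamma}$ for some $a>0$ and $\gamma\in(0,1)$. Then the $1$-permanental process with kernel $K$ is the independent superposition of a homogeneous Poisson process of positive intensity and a stationary point process.
\end{theorem}

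\begin{corollary}\label{cor:alpha}
Let $\alpha=1/m$ with $m\ge1$ an integer, or let $K$ be real and $\alpha=2/m$ with $m\ge2$ an integer. Then the $\alpha$-permanental process with kernel $K$ has a non-zero Poisson factor. Under the assumption of Theorem~\ref{th:homog}, this factor can be taken homogeneous.
\end{corollary}

In matrix terms, Theorem~\ref{th:general} gives $\per(A-10^{-4}r^{-1}I)\ge0$ for every correlation matrix $A$ of rank $r$, whatever its order. Some dependence on the rank is necessary.

\begin{theorem}\label{th:nouniform}
For every $c>0$ there is a correlation matrix $A$ with $\per(A-cI)<0$. Consequently there is a $1$-permanental process on a finite set of which the Poisson process with intensity $cJ_1(x,x)$ is not a factor.
\end{theorem}

Thus the condition $\tr\B\le1$ in Theorem~\ref{th:general} cannot be replaced by $\|\B\|\le1$, even with a smaller constant.

Among the values $1/m$ and $2/m$, Corollary~\ref{cor:alpha} leaves out only $\alpha=2$. There the answer is different.

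\begin{theorem}\label{th:two}
Let $K$ be real and stationary, and let $\xi$ be the $2$-permanental process with kernel $K$. The following assertions are equivalent:
\begin{itemize}
\item[(i)] $\xi$ has a non-zero Poisson factor, homogeneous or not;
\item[(ii)] $\xi$ is infinitely divisible;
\item[(iii)] $J_2(x,y)\ge0$ for all $x,y\in\R^d$.
\end{itemize}
When they hold, $\Pi_\kappa$ is a factor of $\xi$ iff $\kappa\le J_2(0,0)$ a.e.
\end{theorem}

The implication (iii)$\Rightarrow$(ii) is known~\cite{ST,Mau}, and (ii)$\Rightarrow$(i) follows easily from~\eqref{eq:ID}. The new part is (i)$\Rightarrow$(iii). For instance, the sine kernel has $J_2=K/3$, so its $2$-permanental process has no non-zero Poisson factor.

\begin{corollary}\label{cor:example}
The $2$-permanental process on $\R$ with kernel $e^{-|x-y|}\cos(x-y)$ has no non-zero Poisson factor, but the superposition of two independent copies of it has a non-zero homogeneous Poisson factor.
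\end{corollary}

\begin{remark}
We leave two questions open. Theorem~\ref{th:homog} does not cover analytic kernels such as the sine kernel, for which we only obtain the finite factors of Theorem~\ref{th:general}. We also do not know whether the analogue of Theorem~\ref{th:nouniform} holds for $\alpha=1/m$, $m\ge2$.
\end{remark}

\section{A criterion and a sub-mean inequality}\label{sec:tools}

The first tool adapts the existence criterion of~\cite[Theorem 1]{Mau}.

\begin{proposition}\label{prop:criterion}
Let $\xi$ be an $\alpha$-permanental process with kernel $K$, where $\alpha\in\{1,2\}$, and let $\kappa\ge0$ be locally integrable. If $\Pi_\kappa$ is a factor of $\xi$, then every compact set $\Lambda$ satisfies
\begin{equation}\label{eq:criterion}
\det\nolimits_\alpha\big(J_\alpha^\Lambda(x_i,x_j)-\kappa(x_i)\delta_{ij}\big)_{1\le i,j\le n}\ge0\quad\text{a.e.\ on }\Lambda^n,\text{ for all }n\ge1.
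\end{equation}
Conversely, if~\eqref{eq:criterion} holds for a sequence of compact sets whose interiors increase to $E$, then $\Pi_\kappa$ is a factor of $\xi$.
\end{proposition}

\begin{proof}
$\Pi_\kappa$ is a factor iff
\[
F(z)=\exp\Big(\int(1-z)\kappa\,d\lambda\Big)\ \E\prod_{x\in\xi}z(x)
\]
is the generating functional of a point process. Let $z=1$ outside $\Lambda$. Multiply the series of $\exp(-\int_\Lambda z\kappa\,d\lambda)$ by the Janossy expansion of the expectation. Both converge absolutely. By~\eqref{eq:janossy} and the first equality in~\eqref{eq:wick},
\[
F(z)=\sum_{n\ge0}\frac1{n!}\int_{\Lambda^n}z(x_1)\cdots z(x_n)\,q_n(x_1,\dots,x_n)\,d\lambda^{\otimes n},
\]
where $q_n$ is the left side of~\eqref{eq:criterion} times $q_0=e^{\int_\Lambda\kappa\,d\lambda}\Det(\I+\alpha\K_\Lambda)^{-1/\alpha}>0$.

The functional $F$ determines the symmetric measures $q_n\lambda^{\otimes n}$. If it is a generating functional, these are Janossy measures, and~\eqref{eq:criterion} follows.

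Conversely, if all $q_n$ are non-negative, they define a point process on $\Lambda$, since $F(1)=1$. These processes are consistent because $F$ does not depend on $\Lambda$. They extend to $E$ by~\cite[Theorem 9.2.X]{DVJ}.
\end{proof}

By~\eqref{eq:wick}, we have to integrate products of factors $|x|^2-c$, $x\in\C$. The function $\log(|x|^2-c)$ is superharmonic where it is defined, so averaging it over a small circle decreases it. The second tool says that a suitable heavy-tailed average increases it.

Let $\zeta=\Gamma^{-1/2}g$, where $g$ is standard complex Gaussian and $\Gamma$ is independent of $g$ with density $te^{-t}$ on $(0,\infty)$. Then $\zeta$ is rotation invariant, $\PP(|\zeta|^2>t)=(1+t)^{-2}$, $\E|\zeta|^2=\E\,\Gamma^{-1}=1$, and the density of $\zeta$ is $\frac2\pi(1+|x|^2)^{-3}$.

Set $c_0=10^{-4}$. For $0<c\le c_0$ and $x\in\C$, define $L_c=\frac12\log\frac1c-2>0$ and
\[
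\psi_c(x)=\max(|x|^2-c,\,c),\qquad V_c(x)=\frac1{4(1+|x|^2)^2}+L_c\,\1_{\{|x|^2\le\sqrt c\}}.
\]
Note that $\big||x|^2-c\big|\le\psi_c(x)$, and that $|x|^2-c=\psi_c(x)$ when $|x|^2>\sqrt c$.

\begin{lemma}\label{lem:submean}
Let $0<c\le c_0$ and $x\in\C$.
\begin{itemize}
\item[(i)] $\E\log\psi_c(x+\zeta)\ge\log\psi_c(x)+V_c(x)$.
\item[(ii)] For $0\le v\le1$, $\E\log\psi_c(x+v\zeta)\ge\log\psi_c(x)-\tau_cV_c(x)$, where $\tau_c\ge0$ depends only on $c$ and tends to $0$ with $c$.
\end{itemize}
\end{lemma}

\begin{proof}
Write $r=|x|^2$, $y=1/(1+r)$ and $\delta(x)=\log r-\log\psi_c(x)$. Thus $\delta(x)=-\log(1-c/r)$ for $r\ge2c$, and $\delta(x)\le\log2$ for all $r$. It follows that
\[
\delta(x)\le\frac cr+\frac{c^2}{r^2},\qquad \delta(x)\le\min\Big(1,\frac{2c}r\Big),\qquad\text{and}\quad\delta(x)\ge\frac cr\ \text{ if }r\ge2c.
\]
Let $\varepsilon=\int_0^1\min(1,2c/r)\,dr=2c(1+\log\frac1{2c})$, so that $2c\le\varepsilon\le1/500$. The integral of $\delta^+$ over the unit disc is at most $\pi\varepsilon$, and $\delta\le\varepsilon$ outside this disc. Hence, if the density of $\zeta$ is at most $D/\pi$ on a set $U$,
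\begin{equation}\label{eq:far}
\E\big[\delta(x+\zeta);\,\zeta\in U\big]\le\varepsilon\big(D+\PP(\zeta\in U)\big).
\end{equation}
In particular $\E\,\delta(x+\zeta)\le3\varepsilon$.

For $t\le r/4$, the mean of $|x+u|^{-2}$ over the circle $|u|^2=t$ is $1/(r-t)\le1/r+4t/(3r^2)$. On this circle we also have $|x+u|^{-4}\le16/r^2$. Therefore, for $r>0$,
\begin{equation}\label{eq:near}
\E\big[\delta(x+v\zeta);\,|v\zeta|^2\le r/4\big]\le\frac cr+\frac{\frac43cv^2+16c^2}{r^2}.
\end{equation}

(i) Averaging over circles gives
\[
\E\log|x+\zeta|^2=\E\log\max(r,|\zeta|^2)=\log(1+r)-\frac1{1+r}.
\]
This is at least $-1$. For $r>0$ it also equals $\log r-\log(1-y)-y\ge\log r+y^2/2$.

If $r\le\sqrt c$, then $\psi_c(x)\le\sqrt c$, so
\[
\E\log\psi_c(x+\zeta)-\log\psi_c(x)\ge-1-3\varepsilon+\tfrac12\log\tfrac1c\ge L_c+\tfrac14\ge V_c(x).
\]

If $r>\sqrt c$, we claim that $\E\,\delta(x+\zeta)\le c/r+52\varepsilon y^2$. For $r\le1$ this follows from $3\varepsilon\le12\varepsilon y^2$. For $r\ge1$, the right side of~\eqref{eq:near} with $v=1$ is at most $c/r+2c/r^2\le c/r+4\varepsilon y^2$. The remaining set $U=\{|\zeta|^2>r/4\}$ has probability at most $16y^2$, and~\eqref{eq:far} applies to it with $D=32y^2$. This proves the claim. As $\delta(x)\ge c/r$, we obtain
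\[
\E\log\psi_c(x+\zeta)-\log\psi_c(x)\ge\big(\tfrac12-52\varepsilon\big)y^2\ge\tfrac14y^2=V_c(x).
\]

(ii) We may assume $v>0$. We have $\psi_c(vx)=v^2\psi_{c/v^2}(x)$. If $c/v^2\le c_0$, part (i) with the parameter $c/v^2$ shows that averaging does not decrease $\log\psi_c$. Assume then that $v^2<c/c_0$.

The function $\log\max(|x|^2,2c)$ is subharmonic and lies between $\log\psi_c$ and $\log\psi_c+\log2$. Averaging thus decreases $\log\psi_c$ by at most $\log2$. For $r\le\sqrt c$, this is at most $(\log2/L_c)V_c(x)$.

For $r>\sqrt c$, subharmonicity of $\log|x|^2$ shows that the decrease is at most $\E\,\delta(x+v\zeta)-\delta(x)$. We use~\eqref{eq:near}, together with $\delta\le1$ and $\PP(|v\zeta|^2>r/4)\le16v^4/r^2$. The decrease is then at most $Cc^2/r^2$ for an absolute constant $C$. Since $1/r\le2y/\sqrt c$, it is at most $16Cc\,V_c(x)$. We can take $\tau_c=\max(\log2/L_c,\,16Cc)$.
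\end{proof}

\section{Permanental process ($\alpha=1$)}\label{sec:one}

\begin{proposition}\label{prop:gauss}
Let $g_1,\dots,g_N$ be independent standard complex Gaussian variables, and let $b_1,\dots,b_N>0$ satisfy $\sum_kb_k\le1$. For $1\le j\le n$ and arbitrary complex $a_j,v_{jk}$, set $\ell_j(g)=a_j+\sum_kv_{jk}g_k$ and $s_j=\sum_kb_k|v_{jk}|^2$. Then
\[
\E\prod_{j=1}^n\big(|\ell_j(g)|^2-c_0s_j\big)\ge0.
\]
\end{proposition}

\begin{proof}
A factor with $s_j=0$ is a non-negative constant and can be removed. By scaling, we may then assume that all $s_j$ equal $1$. Take $c=c_0$ and define on $\C^N$
\[
w(g)=e^{-|g|^2}\prod_j\psi_c(\ell_j(g)),\qquad A=\{g:\min_j|\ell_j(g)|^2\le\sqrt c\}.
\]
Let $\Theta=\Gamma^{-1/2}(\sqrt{b_k}\,g'_k)_{k\le N}$, where the $g_k'$ are standard complex Gaussian variables, independent of each other and of $\Gamma$. Then $\Theta$ is centered, $\E|\Theta|^2\le1$, and each $\sum_kv_{jk}\Theta_k$ has the law of $\zeta$. For fixed $g$, Lemma~\ref{lem:submean}(i) gives
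\[
\E\log w(g+\Theta)\ge\log w(g)-1+L_c\1_A(g).
\]
By translation invariance of the Lebesgue measure and Jensen's inequality,
\[
\int w=\int\E\,w(g+\Theta)\,dg\ge e^{L_c-1}\int_Aw\ge4\int_Aw,
\]
since $e^{L_c-1}=100e^{-3}>4$. The function $e^{-|g|^2}\prod_j(|\ell_j(g)|^2-c)$ equals $w$ outside $A$ and is at least $-w$ on $A$. Its integral is therefore at least $\int w-2\int_Aw>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:general}]
Write $\B=\sum_kb_k\,e_k\otimes e_k$ with $(e_k)$ orthonormal and $b_k>0$, and set $f_k=\J_1^{1/2}e_k$. Then $\kappa=c_0\sum_kb_k|f_k|^2$ is integrable and $\sum_kf_k\otimes f_k\le\J_1$.

Fix a compact set $\Lambda$ and an integer $N$. By~\eqref{eq:schur}, the operator $\J_1^\Lambda-\sum_{k\le N}p_\Lambda f_k\otimes p_\Lambda f_k$ is positive and trace class. Hence, for a.e.\ $(x_1,\dots,x_n)\in\Lambda^n$, the matrix $(J_1^\Lambda(x_i,x_j))$ is the covariance of a vector
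\[
G_j=a_j+\sum_{k\le N}f_k(x_j)g_k,\qquad1\le j\le n,
\]
where $(a_j)$ is complex Gaussian and independent of $(g_k)$. Conditioning on $(a_j)$, we deduce from~\eqref{eq:wick} and Proposition~\ref{prop:gauss} that~\eqref{eq:criterion} holds for the function $c_0\sum_{k\le N}b_k|f_k|^2$. Letting $N\to\infty$ gives~\eqref{eq:criterion} for $\kappa$, and Proposition~\ref{prop:criterion} applies.

If $(e_k)$ is a basis, then $\sum_k|f_k(x)|^2=J_1(x,x)\ge K(x,x)/(1+\|\K\|)$ a.e., which gives the second assertion. For the third, let $r\B$ be the orthogonal projection on the range of $\K$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:nouniform}]
The set of $c\ge0$ such that $\per(A-cI)\ge0$ for all correlation matrices $A$ is closed, contains $0$ and is included in $[0,1]$. Let $c$ be its largest element. We assume that $c>0$ and construct a larger element.

For every complex Gaussian vector $(G_j)$,
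\begin{equation}\label{eq:P}
\E\prod_j\big(|G_j|^2-c_j\big)\ge0\qquad\text{whenever }c_j\le c\,\E|G_j|^2\text{ for all }j.
\end{equation}
To see this, write each factor as $|G_j|^2-c\,\E|G_j|^2$ plus a non-negative constant, expand, and use~\eqref{eq:wick}.

We first find a product of such factors which lowers a variance. Let $z,z'$ be independent standard complex Gaussian variables and set
\[
\Phi=\frac{|z'|^{2N}}{N!}\prod_{j=0}^2\Big(\big|z-e^{2\pi ij/3}Rz'/\sqrt N\big|^2-c\Big).
\]
All its factors are allowed in~\eqref{eq:P}. Put $t=|z|^2$ and $\rho=R^2|z'|^2/N$. The mean of the product over $j$, with respect to the argument of $z$, is
\[
t^3+\rho^3-3c(t^2+\rho t+\rho^2)+3c^2(t+\rho)-c^3.
\]
Under the weight $|z'|^{2N}/N!$, the variable $|z'|^2$ has the Gamma$(N+1)$ law. So all moments of $\rho$ converge to those of the constant $R^2$ as $N\to\infty$. Since $\E[(t-1)t^m]=m\cdot m!$, we get
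\[
\lim_N\E\Phi=R^6+O(R^4),\qquad\lim_N\E\big[(|z|^2-1)\Phi\big]=18-12c-3cR^2+3c^2.
\]
Fix $R$, and then $N$, so large that $\E\Phi>0$ and $\E[(|z|^2-1)\Phi]<0$. The signed measure $Q=\Phi\,\PP/\E\Phi$ has mass one and $\sigma^2:=\int|z|^2dQ<1$. By~\eqref{eq:P}, $\sigma^2\ge c>0$. Moreover $Q$ is invariant under a common rotation of $z$ and $z'$, so $\int z\,dQ=\int z^2dQ=0$.

Now let $A$ be any correlation matrix. Write $a_{ij}=\sum_{k\le r}u_{ik}\overline{u_{jk}}$. Take independent copies $(z_{kl},\Phi_{kl})$ of $(z,\Phi)$, for $k\le r$ and $l\le M$, and set
\[
Z_k=M^{-1/2}\sum_lz_{kl},\qquad G_j=\sum_ku_{jk}Z_k.
\]
Each $G_j$ has variance one. Applying~\eqref{eq:P} to $\prod_j(|G_j|^2-c)\prod_{k,l}\Phi_{kl}$ gives
\[
\int\prod_j\big(|G_j|^2-c\big)\,dQ^{\otimes rM}\ge0.
\]
Expand a mixed moment of the $Z_k$ and their conjugates under $Q^{\otimes rM}$. Terms in which some index $(k,l)$ occurs only once vanish. Among the others, those in which some index occurs three times or more have total contribution $O(M^{-1/2})$. The moments thus converge to those of independent complex Gaussian variables of variance $\sigma^2$. This computation does not require $Q$ to be positive.

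In the limit we obtain $\per(\sigma^2A-cI)\ge0$. So $c/\sigma^2>c$ belongs to our set, which is a contradiction. The first assertion is proved.

Given $c>0$, take $A$ of order $n$ with $\per(A-cI)<0$. Let $E=\{1,\dots,n\}$ with the counting measure, $\J_1=A/(2n)$ and $\K=\J_1(\I-\J_1)^{-1}$. For $\kappa(x)=cJ_1(x,x)$, condition~\eqref{eq:criterion} fails with $\Lambda=E$ at the point $(1,\dots,n)$.
\end{proof}

\section{Homogeneous Poisson factors}\label{sec:homog}

For a homogeneous factor, the set $A$ in the proof of Proposition~\ref{prop:gauss} need no longer have small relative mass when the window is large. We only control it locally, and the following lemma turns local control into positivity. Its proof combines the resampling algorithm of Moser and Tardos~\cite{MT}, analyzed backwards in the spirit of~\cite{AI}, with Dobrushin's induction for polymer models~\cite{Do}.

Distances on $\Z^d$ are taken in the supremum norm. For a finite set $W\subset\Z^d$, a function or event on $\C^W$ is called \emph{local at $k$} if it depends only on the coordinates at distance at most $2$ from $k$.

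\begin{lemma}\label{lem:local}
There is $\varepsilon_d>0$, depending only on $d$, with the following property. Let $W\subset\Z^d$ be finite and let $\mu$ be a probability measure on $\C^W$ with a positive density. For $k\in W$, let $A_k\subset\C^W$ and $s_k:\C^W\to[-1,1]$ be measurable. Assume that, for all $k$:
\begin{itemize}
\item[(a)] $A_k$, $s_k$ and the conditional law of $g_k$ given $(g_l)_{l\ne k}$ are local at $k$;
\item[(b)] $\mu(A_k\mid(g_l)_{l\ne k})\le\varepsilon_d$ everywhere;
\item[(c)] $s_k=1$ on $\Omega=\C^W\setminus\bigcup_lA_l$.
\end{itemize}
Then $\int\prod_ks_k\,d\mu\ge0$.
\end{lemma}

\begin{proof}
Write $\varepsilon=\varepsilon_d$, $D=5^d$, $s=\prod_ks_k$ and $F(g)=\{k:g\in A_k\}$. Fix a total order on $W$. Consider the following algorithm. Start from $g^0$ with law $\mu$. As long as $F(g^{i-1})\ne\emptyset$, obtain $g^i$ by resampling the coordinate $k_i=\min F(g^{i-1})$ from its conditional law.

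\emph{Step 1: time reversal.} Fix a word $\mathbf k=(k_1,\dots,k_n)$. The chain which starts from $\mu$ and resamples $k_1,\dots,k_n$ unconditionally is stationary. Its time reversal resamples $k_n,\dots,k_1$. Let $\E_u$ refer to this reversed chain started from $g^n=u$. Call a path \emph{valid} if $F(g^{i-1})$ is non-empty with minimum $k_i$ for every $i$. A valid path has $g^{i-1}\in A_{k_i}$ for all $i$, so by (b) the reversed chain is valid with probability at most $\varepsilon^n$.

Along a valid path, $F(g^{i-1})$ determines $k_i$, and $F(g^i)$ differs from $F(g^{i-1})$ only at distance at most $2$ from $k_i$. Thus at most $2^{Dn}$ words of length $n$ are possible for a given $F(g^0)$. The algorithm therefore makes at least $n$ steps with probability at most $2^{|W|}(2^D\varepsilon)^n$. We require $4^D\varepsilon\le1/2$, so that it stops almost surely.

Decomposing according to the word produced, we get
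\[
\int s\,d\mu=\sum_{\mathbf k}\int_\Omega h_{\mathbf k}(u)\,\mu(du),\qquad h_{\mathbf k}(u)=\E_u\big[s(g^0);\ \text{the path is valid}\big].
\]
For $u\in\Omega$ and $S\subset W$, let $H_S(u)$ be the sum of $h_{\mathbf k}(u)$ over the words whose set of letters is exactly $S$. Then $H_\emptyset=1$. For such a word, $F(g^0)$ lies within distance $2$ of $S$, because $F(u)=\emptyset$. Hence at most $2^{D|S|}2^{Dn}\le4^{Dn}$ words of length $n\ge|S|$ contribute. The sums converge absolutely, uniformly in $u$, and for $S\ne\emptyset$
\begin{equation}\label{eq:activity}
|H_S(u)|\le\sum_{n\ge|S|}(4^D\varepsilon)^n\le(2\cdot4^D\varepsilon)^{|S|}.
\end{equation}
It is now enough to prove that $\sum_{S\subset W}H_S(u)>0$ for each fixed $u\in\Omega$.

\emph{Step 2: if $S'$ and $S''$ are at distance more than $4$, then $H_{S'\cup S''}=H_{S'}H_{S''}$.} A word with set of letters $S'\cup S''$ is a shuffle of a word $\mathbf k'$ on $S'$ and a word $\mathbf k''$ on $S''$. By (a), its reversed chain is obtained by interleaving two independent reversed chains, for $\mathbf k'$ and $\mathbf k''$, both started from $u$.

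No $A_k$ or $s_k$ depends on both $S'$ and $S''$. Since $u\in\Omega$, the set $F$ of a combined state is the disjoint union of the sets $F$ of the two separate states. The first of these sets does not meet $S''$, and the second does not meet $S'$. Similarly, by (c), $s$ is the product of its two separate values.

It follows that the combined path is valid iff both separate paths are valid and the shuffle always takes the smaller of the next letters of $\mathbf k'$ and $\mathbf k''$, until one word is exhausted. Exactly one shuffle has this property. The sum of $h_{\mathbf k}$ over all shuffles is therefore $h_{\mathbf k'}h_{\mathbf k''}$, and we sum over $\mathbf k'$ and $\mathbf k''$.

\emph{Step 3: positivity.} Set $Z(U)=\sum_{S\subset U}H_S$, so that $Z(\emptyset)=1$. We show by induction on $|U|$ that $Z(U)\ge\frac12Z(U\setminus\{k\})>0$ for $k\in U$.

Call two sites adjacent if their distance is at most $4$. Let $T^+$ be the set of sites at distance at most $4$ from $T$. Splitting off the connected component of $k$ in $S$, we get from Step 2
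\[
Z(U)=Z(U\setminus\{k\})+\sum_{\substack{T\subset U\text{ connected}\\ k\in T}}H_T\,Z(U\setminus T^+).
\]
As $|T^+|\le9^d|T|$, the induction hypothesis gives $0<Z(U\setminus T^+)\le2^{9^d|T|}Z(U\setminus\{k\})$. There are at most $9^{2dm}$ connected sets of size $m$ containing $k$. By~\eqref{eq:activity}, the sum is at most $\frac12Z(U\setminus\{k\})$ in absolute value as soon as $9^{2d}\,2^{9^d}\cdot2\cdot4^D\varepsilon\le1/3$. This condition defines $\varepsilon_d$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:homog}]
We first extract from $\J_1$ a part of finite range. There are probability densities with arbitrarily small support whose Fourier transform is $O(e^{-|\omega|^\gamma})$, see~\cite{In}. Convolving one with the indicator of a cube, we get a function $f:\R^d\to[0,1]$ which equals $1$ on $[0,1]^d$, is supported in $(-1,2)^d$, and satisfies $|\widehat f(\omega)|=O(e^{-|\omega|^\gamma})$.

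As $\widehat K$ is bounded, $\widehat J_1$ is bounded below by a multiple of $e^{-|\omega|^\gamma}$. Hence
\[
\theta^{-2}:=\sup_\omega\sum_{m\in\Z^d}\frac{|\widehat f(\omega+2\pi m)|^2}{\widehat J_1(\omega+2\pi m)}<\infty.
\]
Set $f_k=f(\cdot-k)$ for $k\in\Z^d$. For $\varphi\in L^2(\R^d)$, Parseval's identity and the Cauchy--Schwarz inequality give
\[
\sum_k|\langle\varphi,f_k\rangle|^2=\int_{[0,2\pi]^d}\Big|\sum_m\big(\widehat\varphi\,\overline{\widehat f}\,\big)(\omega+2\pi m)\Big|^2\frac{d\omega}{(2\pi)^d}\le\theta^{-2}\langle\J_1\varphi,\varphi\rangle.
\]
Thus $\theta^2\sum_kf_k\otimes f_k\le\J_1$.

Choose $c\in(0,c_0]$, depending only on $d$, such that
\[
3^d\tau_c\le\tfrac12,\qquad e^{1-L_c/2}\le\varepsilon_d.
\]
We verify~\eqref{eq:criterion} for $\kappa=c\theta^2$ and every closed cube $\Lambda$. Let $W$ be the finite set of $k$ such that $f_k$ does not vanish identically on $\Lambda$. As in the proof of Theorem~\ref{th:general}, it suffices to show that
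\begin{equation}\label{eq:goal}
\E\prod_{j=1}^n\big(|\ell_j(g)|^2-c\big)\ge0,\qquad\ell_j(g)=a_j+\sum_{k\in W}f_k(x_j)g_k,
\end{equation}
for all $x_j\in\Lambda$ and $a_j\in\C$.

Let $I_k=\{j:x_j\in k+[0,1)^d\}$. These sets, for $k\in W$, partition $\{1,\dots,n\}$. For $j\in I_k$, the form $\ell_j$ involves only the coordinates at distance at most $1$ from $k$. Its coefficients lie in $[0,1]$, and the coefficient of $g_k$ is $1$.

Let $\mu$ have density proportional to $w(g)=e^{-|g|^2}\prod_j\psi_c(\ell_j(g))$, and define
\begin{gather*}
s_k=\prod_{j\in I_k}\frac{|\ell_j|^2-c}{\psi_c(\ell_j)},\qquad Y_k=\sum_{j\in I_k}V_c(\ell_j),\\
\Delta_k=Y_k-\tau_c\sum_{l\in W,\ |l-k|_\infty=1}Y_l,\qquad A_k=\{\Delta_k\ge L_c/2\}.
\end{gather*}
Then $|s_k|\le1$, and assumption (a) of Lemma~\ref{lem:local} holds.

Let $e_k$ be the $k$-th coordinate vector of $\C^W$. We apply Lemma~\ref{lem:submean}(i) to the indices in $I_k$, and Lemma~\ref{lem:submean}(ii) to those in the neighbouring sets $I_l$. This gives
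\[
\E\log w(g+\zeta e_k)\ge\log w(g)-1+\Delta_k(g).
\]
Fix all coordinates except $g_k$. Translation invariance and Jensen's inequality yield $\int w\,dg_k\ge\int we^{\Delta_k-1}dg_k$. The conditional probability of $A_k$ is thus at most $e^{1-L_c/2}$, which is (b).

Finally, suppose that no $A_l$ occurs, and let $k$ maximize $Y_k$. Then $Y_k/2\le\Delta_k<L_c/2$. So all $Y_l$ are smaller than $L_c$, which forces $|\ell_j|^2>\sqrt c$ for every $j$. Hence all $s_l$ equal $1$, which is (c).

The expectation in~\eqref{eq:goal} is a positive multiple of $\int\prod_ks_k\,d\mu$, so it is non-negative by Lemma~\ref{lem:local}. By Proposition~\ref{prop:criterion}, $\Pi_{c\theta^2}$ is a factor. The other summand is stationary, since its generating functional is a quotient of two translation invariant ones.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:alpha}]
We use~\eqref{eq:pgf}. If $\alpha=1/m$, the process is the sum of $m$ independent $1$-permanental processes with kernel $K/m$. If $\alpha=2/m$, it is the independent sum of a $1$-permanental process with kernel $2K/m$ and of $m-2$ copies of the $2$-permanental process with kernel $K/m$. We apply Theorem~\ref{th:general} or~\ref{th:homog} to a $1$-permanental summand.
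\end{proof}

\section{$2$-permanental process}\label{sec:two}

Let $a>0$. We say that the covariance of a real Gaussian family $(G(t))$ has property $(T_a)$ if
\[
\E\Big[G(t_0)^2\prod_{i=1}^nG(t_i)^2\Big]\ge a\,\E\prod_{i=1}^nG(t_i)^2
\]
for all $n\ge0$ and all indices $t_0,\dots,t_n$, repetitions being allowed.

\begin{lemma}\label{lem:sign}
Let $C$ be a continuous real covariance on $[0,1]$ with property $(T_a)$ for some $a>0$. Then $C(s,t)\ge0$ for all $s,t$.
\end{lemma}

\begin{proof}
Taking $n=0$ shows that $C(t,t)\ge a$.

\emph{Step 1: changes of measure.} Let $y_1,\dots,y_p\in[0,1]$, $M=(C(y_i,y_j))$ and $0\le z<1/\|M\|$. Under the probability with density proportional to $\exp(\frac z2\sum_iG(y_i)^2)$, the process $G$ is Gaussian with covariance
\begin{equation}\label{eq:tilt}
C(s,t)+\sum_{q\ge0}z^{q+1}\sum_{i,j}C(s,y_i)\,(M^q)_{ij}\,C(y_j,t).
\end{equation}
The exponential is a series in the $G(y_i)^2$ with non-negative coefficients. By monotone convergence, the covariance~\eqref{eq:tilt} again has property $(T_a)$. This property also passes to subfamilies and to limits of covariance matrices.

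\emph{Step 2: reduction to rank two.} Assume that $C$ takes a negative value. Let
\[
\ell=\inf\{t-s:s<t,\ C(s,t)<0\},
\]
which is positive by uniform continuity. Choose $s_n<t_n$ such that $C(s_n,t_n)<0$, $t_n-s_n\to\ell$ and $t_n$ converges to some $t_*$. Put $r_n=s_n+\ell\le t_n$ and $\sigma^2=C(t_*,t_*)$. Then $C\ge0$ on $[s_n,r_n]^2$.

Choose $s_n=y_1<\dots<y_p=r_n$ with $C(y_i,y_{i+1})>0$ for all $i$. For $z>0$ and $(s,t)=(s_n,r_n)$, all terms of~\eqref{eq:tilt} are non-negative, and the term $q=p-1$ is positive. Taking $z$ small, we obtain a continuous covariance $C_n$ with property $(T_a)$ such that
\[
\|C_n-C\|_\infty\le1/n,\qquad C_n(s_n,t_n)<0<C_n(s_n,r_n).
\]

Fix real numbers $b_0,\dots,b_k$. For $\varepsilon>0$ small enough, depending on $n$, the intermediate value theorem gives $x_0,\dots,x_k\in[r_n,t_n]$ with $C_n(s_n,x_j)=\varepsilon b_j$. Apply Step 1 to $C_n$ with the single point $s_n$, and with $z$ defined by $z/(1-zC_n(s_n,s_n))=\varepsilon^{-2}$. We find that the matrix $(C_n(x_i,x_j)+b_ib_j)$ has property $(T_a)$.

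As $n\to\infty$, the interval $[r_n,t_n]$ shrinks to $t_*$. So $(\sigma^2+b_ib_j)$ has property $(T_a)$. This is the covariance of $(\sigma g+b_jg')_j$, where $g,g'$ are independent standard real Gaussian variables.

\emph{Step 3: contradiction.} We choose the $b_j$ so as to produce the Jackson kernel of approximation theory. Let $m$ be odd, $k=m-1$ and $b_j=-\sigma\tan(\pi j/m)$. In particular $b_0=0$. Write $g=R\sin\phi$ and $g'=R\cos\phi$. The product $\prod_{j=1}^{m-1}(\sigma g+b_jg')$ is a non-zero multiple of
\[
P=R^{m-1}\,\frac{\sin m\phi}{\sin\phi},
\]
since both are forms of degree $m-1$ vanishing on the same $m-1$ lines. Property $(T_a)$, with each index $j\ge1$ taken twice, gives
\[
a\,\E P^4\le\sigma^2\,\E[g^2P^4].
\]
The variables $R$ and $\phi$ are independent, $\phi$ is uniform, and
\begin{gather*}
\frac{\E R^{4m-2}}{\E R^{4m-4}}=4m-2,\qquad\E\frac{\sin^4m\phi}{\sin^2\phi}\le\E\frac{\sin^2m\phi}{\sin^2\phi}=m,\\
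\E\frac{\sin^4m\phi}{\sin^4\phi}=\sum_{|j|<m}(m-|j|)^2\ge\frac{2m^3}3.
\end{gather*}
Hence $a\le6\sigma^2/m$ for all odd $m$, which is impossible.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:two}]
Write $J=J_2$ and $J^\Lambda=J_2^\Lambda$. The kernel $J$ is real and continuous, and $x\mapsto J(\cdot,x)$ is continuous into $L^2(\R^d)$. By~\eqref{eq:schur}, for $x,y\in\Lambda$,
\[
J^\Lambda(x,y)=J(x,y)+2\big\langle(\I-2p_{\Lambda^c}\J_2p_{\Lambda^c})^{-1}p_{\Lambda^c}J(\cdot,y),\ p_{\Lambda^c}J(\cdot,x)\big\rangle.
\]
Thus $J^\Lambda$ is a continuous covariance with $J^\Lambda(x,x)\ge J(0,0)>0$. Moreover $J^\Lambda\to J$ pointwise when the cube $\Lambda$ increases to $\R^d$.

(iii)$\Rightarrow$(ii). Expanding the inverse in a geometric series shows that $J^\Lambda(x,y)\ge0$ for all $x,y$. So~\eqref{eq:ID} holds.

(ii)$\Rightarrow$(i). Let $0\le\kappa\le J(0,0)$. In~\eqref{eq:criterion}, group the permutations according to the partition of $\{1,\dots,n\}$ formed by their cycles. Each partition contributes a power of $2$ times a product over its blocks. A block $\{i\}$ gives $J^\Lambda(x_i,x_i)-\kappa(x_i)\ge0$. A larger block gives a sum of the form~\eqref{eq:ID}, which is non-negative. By Proposition~\ref{prop:criterion}, $\Pi_\kappa$ is a factor.

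(i)$\Rightarrow$(iii). Let $\Pi_\kappa$ be a non-zero factor. There are $a>0$ and $x_*\in\R^d$ such that $\{\kappa\ge a\}$ has positive measure in every neighbourhood of $x_*$. Let $\Lambda$ be a closed cube with $x_*$ in its interior, and let $G$ be a real Gaussian family with covariance $J^\Lambda$.

Write $G(x_i)^2=(G(x_i)^2-\kappa(x_i))+\kappa(x_i)$ for $1\le i\le n$ and expand. By~\eqref{eq:wick} and~\eqref{eq:criterion},
\[
\E\Big[\big(G(x_0)^2-\kappa(x_0)\big)\prod_{i=1}^nG(x_i)^2\Big]\ge0\quad\text{for a.e.\ }(x_0,\dots,x_n)\in\Lambda^{n+1}.
\]
The moments of $G$ are continuous in the points. So the inequality defining $(T_a)$ holds for $x_0=x_*$ and all $x_1,\dots,x_n\in\Lambda$.

This is true for every cube with $x_*$ in its interior, and $J^{\Lambda+h}(x+h,y+h)=J^\Lambda(x,y)$. The inequality therefore holds for every cube $\Lambda$ and every interior point $x_0$, and by continuity for every $x_0\in\Lambda$. Thus $J^\Lambda$ has property $(T_a)$. Lemma~\ref{lem:sign}, applied on the segment from $x$ to $y$, gives $J^\Lambda(x,y)\ge0$. Letting $\Lambda$ increase to $\R^d$, we obtain (iii).

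It remains to show that every factor $\Pi_\kappa$ satisfies $\kappa\le J(0,0)$ a.e. This follows from~\eqref{eq:criterion} with $n=1$, since $J^\Lambda(x,x)\to J(0,0)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:example}]
The spectral density is
\[
\widehat K(\omega)=\frac1{1+(\omega-1)^2}+\frac1{1+(\omega+1)^2}.
\]
We have $\K=\sum_{n\ge1}2^{n-1}\J_2^n$ in operator norm. Since $K$ takes negative values, so does $J_2$, and Theorem~\ref{th:two} gives the first assertion. By~\eqref{eq:pgf}, the superposition of two independent copies is the $1$-permanental process with kernel $2K$, to which Theorem~\ref{th:homog} applies.
\end{proof}

\end{document}
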